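# Time-Stepping Can Hide Exponential Instability of P-Matrix Linear Complementarity Systems, but Piecewise Quadratic Certificates of Bounded Size Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-stepping scheme turns a Linear Complementarity System (LCS) into a Discrete-Time Linear Complementarity System (DLCS). Raghunathan and Linderoth asked whether the stability of the two systems is equivalent once the time step is small. We show that it is not, even for an LCS defined by a P-matrix. One such LCS, with four states and integer data, has solutions that grow like $e^t$, yet every consistent Runge–Kutta scheme turns it into a globally exponentially stable DLCS at every sufficiently small step.

We then show that equivalence is restored by bounding the size of the stability certificate. A P-matrix LCS with $n\ge2$ states is exponentially stable if and only if, for arbitrarily small steps, the DLCS has Lyapunov functions that are piecewise quadratic on polyhedral cones, have bounded size, and certify a fixed decay rate. Nothing is assumed about their conditioning, convexity or continuity.

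The proof rests on a new transient bound. A positively homogeneous Lipschitz map of $\mathbb R^n$ with a piecewise quadratic Lyapunov function on polyhedral cones amplifies the state in $k$ steps by at most $\exp\big(O(k(\log k/k)^{1/(n-1)})\big)$. The constant depends only on $n$, the Lipschitz constant and the size of the function. This uniform bound has the optimal order for every $n\ge2$.

## 1 Introduction

A Linear Complementarity System (LCS) couples a linear differential equation to a complementarity condition:
$$
\dot x=\tilde Ax+\tilde C\lambda,\qquad 0\le\lambda\perp\tilde Dx+\tilde F\lambda\ge0. \tag{1}
$$
Here $x\in\mathbb R^n$ is the state and $\lambda\in\mathbb R^{n_c}$ collects the complementarity variables. For simulation and control, (1) is replaced by a time-stepping model. A standard choice [12], with step $h>0$ and $\theta\in[0,1]$, is
$$
\begin{aligned}
&x_{k+1}=x_k+h\big(\tilde A((1-\theta)x_k+\theta x_{k+1})+\tilde C\lambda_{k+1}\big),\\
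&0\le\lambda_{k+1}\perp\tilde Dx_{k+1}+\tilde F\lambda_{k+1}\ge0 .
\end{aligned}\tag{2}
$$
Solving the first line for $x_{k+1}$ gives a Discrete-Time Linear Complementarity System (DLCS),
$$
x_{k+1}=Ax_k+C\lambda_{k+1},\qquad 0\le\lambda_{k+1}\perp Dx_k+F\lambda_{k+1}\ge0. \tag{3}
$$

Stability of such systems is usually verified with a piecewise quadratic Lyapunov function [11]. Two important cases are the Common Quadratic Lyapunov Function (CQLF), a quadratic form in $x$, and the Extended Quadratic Lyapunov Function (EQLF) of Çamlibel, Pang and Shen [6], a quadratic form in $(x,\lambda)$. Converse theorems for a related class of complementarity systems appear in [15]. Ahmadi and Jungers [1] showed that stable switched linear systems may need Lyapunov functions with arbitrarily many pieces.

Raghunathan and Linderoth [13] gave exact algorithms for finding a CQLF or an EQLF of a DLCS. They also asked whether stability of (1) is equivalent to stability of (2) for small $h$. In [13, §6] they treat this question for the CQLF and the EQLF by expanding the Lyapunov inequalities in $h$. Their argument is written out for the direction from the LCS to the DLCS. The reverse direction needs a further hypothesis, since the implicit Euler model of an undamped oscillator has a CQLF for every $h$. It also faces a more serious difficulty. The Lyapunov function of the DLCS depends on $h$, and it may degenerate as $h\to0$.

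The reverse direction matters whenever a design is verified on the discrete model and run on the continuous plant. It is known under additional assumptions. Finite-time convergence transfers an exponential estimate whose rate *and* overshoot constant are uniform in $h$; see Higham, Mao and Stuart [10]. A convex Lyapunov function of an explicit Euler model also works for the flow; see Blanchini [4]. Euler schemes for homogeneous systems are studied in [8]. On the negative side, it is classical that discretization can destroy nonhyperbolic invariant sets [16], and our counterexample exploits this effect.

Throughout, $\tilde F$ is a P-matrix. We make three contributions.

First, in §3 we answer the question of [13] in the negative. A single exponentially unstable LCS with four states becomes exponentially stable under every scheme (2) and every consistent Runge–Kutta scheme, for all sufficiently small $h$. Its growth rate is at least $1$, while the growth rates of the discretizations tend to $-1$. For each scheme (2), three states suffice. For implicit Euler, three is the minimum.

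Second, in §4 we bound the transients that a piecewise quadratic Lyapunov function allows. Let $\Phi$ be a positively homogeneous Lipschitz map of $\mathbb R^n$, $n\ge2$, with such a function on at most $N$ polyhedral cones, each given by at most $N$ inequalities. Then
$$
\|\Phi^k(x)\|\le \exp\big(N^c\,k\,(\log k/k)^{1/(n-1)}\big)\,\|x\|\qquad(k,N\ge2), \tag{4}
$$
where $c$ depends only on $n$ and the Lipschitz constant. The usual Lyapunov estimate involves the condition number of the function, and (4) does not. For linear maps the corresponding bound is $O(k^{n-1})$, by the Schur form. We show that for DLCS the dependence on $k$ in (4) is optimal.

Third, in §5 we use (4) to prove the equivalence that does hold. For $n\ge2$, the LCS is exponentially stable if and only if, along some sequence $h\to0$, the DLCS has piecewise quadratic certificates of bounded size with a fixed negative rate. In particular, the DLCS of an exponentially unstable LCS has no EQLF at small steps, even when that DLCS is stable.

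*Notation.* We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. A map $\Phi$ is *homogeneous* if $\Phi(\tau x)=\tau\Phi(x)$ for all $\tau\ge0$. For such a map, $\|\Phi\|=\sup_{\|x\|=1}\|\Phi(x)\|$, and this quantity is submultiplicative. A superscript $+$ denotes the value after one step. The vector of ones is $\mathbf 1$.

## 2 Background

This section fixes the systems, schemes and certificates that we study.

### 2.1 Linear Complementarity Systems

A P-matrix is a square matrix whose principal minors are positive. Since $\tilde F$ is a P-matrix, the complementarity problem in (1) has a unique solution $\lambda(x)$, which is homogeneous, piecewise linear and Lipschitz [7]. Put
$$
g(x)=\tilde C\lambda(x),\qquad f(x)=\tilde Ax+g(x),
$$
and let $\varphi_t$ be the flow of $f$.

Conversely, suppose that $g$ is built from linear functions by linear combinations, maxima and minima. Then $g$ is a linear combination of nested positive parts, because $\max\{s,t\}=s+(t-s)_+$ and $s=s_+-(-s)_+$. The relation $\lambda_i=s_+$ is equivalent to $0\le\lambda_i\perp\lambda_i-s\ge0$. Hence $g=\tilde C\lambda$ for a unit lower triangular matrix $\tilde F$, which is a P-matrix (compare [2]). We therefore specify our examples by such formulas.

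### 2.2 Time-Stepping Schemes

A *scheme* consists of real $s\times s$ matrices $a,\hat a$ and vectors $b,\hat b\in\mathbb R^s$ with $\mathbf 1^Tb=\mathbf 1^T\hat b=1$. Its step map $\Phi_h$ is defined by
$$
\begin{aligned}
X_i&=x+h\sum_j\big(a_{ij}\tilde AX_j+\hat a_{ij}\,g(X_j)\big),\\
\Phi_h(x)&=x+h\sum_j\big(b_j\tilde AX_j+\hat b_j\,g(X_j)\big).
\end{aligned}\tag{5}
$$
Ordinary consistent Runge–Kutta methods are the *unsplit* schemes, those with $\hat a=a$ and $\hat b=b$. The scheme (2) has two stages, with $b^T=(1-\theta,\theta)$ and $\hat b^T=(0,1)$. The first rows of its matrices $a,\hat a$ vanish, and their second rows are $b^T,\hat b^T$. It is unsplit for $\theta=1$.

We call a scheme *positive* if
$$
\beta(h)^T:=\hat b^T+h\,b^T(I-ha)^{-1}\hat a\ge0
$$
for all small $h>0$. This holds if all $\hat b_j>0$. It also holds if all coefficients are nonnegative, as in (2).

Eliminating the stages from (5) gives a DLCS with $sn_c$ complementarity variables and $F=I_s\otimes\tilde F+O(h)$. This is a P-matrix for small $h$.

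**Lemma 1.** *There is $L\ge1$, depending only on the scheme, $\|\tilde A\|$ and the Lipschitz constant of $g$, such that for $0<h\le1/L$ the stages are unique, $\Phi_h$ is homogeneous, and:*

(a) *$\|X_i-x\|\le Lh\|x\|$ and $\|\Phi_h(x)-x-hf(x)\|\le Lh^2\|x\|$;*

(b) *$\Phi_h$ is $e^{Lh}$-Lipschitz and $\|\Phi_h(x)\|\ge e^{-Lh}\|x\|$;*

(c) *$\|\Phi_h^k-\varphi_{kh}\|\le Lh\,e^{Lkh}$ for all $k$.*

*Proof.* For small $h$ the stage equations define a contraction. Hence the stages are unique, and each $X_i-x$ is a homogeneous $O(h)$-Lipschitz function of $x$. Substitution in (5) gives (a) and (b). By (a), $\|\Phi_h-\varphi_h\|=O(h^2)$. Telescoping and enlarging $L$ gives (c). ∎

### 2.3 Growth Rates and Certificates

By submultiplicativity, the *growth rates*
$$
\sigma=\inf_{t>0}\frac{\log\|\varphi_t\|}{t},\qquad \sigma_h=\inf_{k\ge1}\frac{\log\|\Phi_h^k\|}{kh} \tag{6}
$$
are also the limits as $t,k\to\infty$. The LCS is globally exponentially stable exactly when $\sigma<0$, and the DLCS exactly when $\sigma_h<0$. We call the LCS *exponentially unstable* if $\sigma>0$. Taking $k=\lceil t/h\rceil$ in Lemma 1(c) shows that
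$$
\limsup_{h\to0}\sigma_h\le\sigma . \tag{7}
$$
Thus exponential stability always passes from the LCS to the DLCS.

**Definition 1.** Let $N\ge2$. A *piecewise quadratic function of size $N$* is a function
$$
V(x)=\min\{q_i(x): x\in\mathcal K_i\}.
$$
Here the $\mathcal K_i$ are at most $N$ closed polyhedral cones covering $\mathbb R^n$, each given by at most $N$ linear inequalities. Each $q_i$ is a quadratic form that is positive on $\mathcal K_i\setminus\{0\}$. Such a $V$ is a *certificate of rate $\alpha$* for $\Phi_h$ if
$$
V(\Phi_h(x))\le e^{2\alpha h}V(x)\quad\text{for all }x.
$$
We write $\sigma_{h,N}$ for the infimum of the rates of certificates of size $N$.

The cones may overlap or have empty interior, and $V$ need not be convex or continuous. A CQLF has size $2$. An EQLF of a P-matrix DLCS with $m\ge1$ complementarity variables has size $2^m$, with one cone for each active set. By Lemma 1(b),
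$$
-L\le\sigma_h\le\sigma_{h,N}\le L.
$$

## 3 Instability Hidden by Time-Stepping

In this section we show that the gap in (7) can be large. In our examples, two modes with eigenvalues $1$ and $1+\mathrm i$ grow at the same speed. If their amplitudes drift apart, a switch is triggered that damps the whole state. Every scheme causes such a drift.

### 3.1 The Systems

Let $x=(y,v)\in\mathbb R^m\times\mathbb R$ with $m\in\{2,3\}$, and let $z=(y_1,y_2)$. Put $Jy=(-y_2,y_1)$ if $m=2$, and $Jy=(-y_2,y_1,0)$ if $m=3$. For $s\ge0$, let $\operatorname{sat}(y;s)$ have components $\max\{-s,\min\{s,y_i\}\}$. Consider
$$
\begin{aligned}
\dot y&=y+Jy-4\operatorname{sat}\big(y;(v-4\|y\|_1)_+\big),\\
\dot v&=v+p(y,v)-4(v-5\|y\|_1)_+ .
\end{aligned}\tag{8}
$$
With
$$
d(z,w)=(w-2\|z\|_1)_++(\|z\|_1-w)_+,
$$
define three systems:

- $\mathcal S$ has $m=3$ and $p=2|v|+d(z,y_3)$;
- $\mathcal S_+$ and $\mathcal S_-$ have $m=2$ and $p=2d(z,\pm v)$.

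By §2.1, each is an LCS with integer data, a P-matrix $\tilde F$, and $\tilde A=\operatorname{diag}(I+J,1)$.

The drift is governed by the stability function $R(\zeta)=1+\zeta b^T(I-\zeta a)^{-1}\mathbf 1$ of the scheme.

**Lemma 2.** *Let $\gamma_h=R(h)/|R((1+\mathrm i)h)|$. For every scheme, $\gamma_h-1$ is $O(h^2)$, nonzero, and of constant sign for small $h>0$.*

*Proof.* The function $R$ is real and rational, so it differs from the exponential. Also $R(\zeta)=1+\zeta+O(\zeta^2)$. Hence $\log R(\zeta)=\zeta+c_q\zeta^q+O(\zeta^{q+1})$ for some $q\ge2$ and some real $c_q\ne0$. It follows that
$$
\log\gamma_h=c_q\big(1-\operatorname{Re}(1+\mathrm i)^q\big)h^q+O(h^{q+1}).
$$
The real part of $(1+\mathrm i)^q=2\mathrm i(1+\mathrm i)^{q-2}$ is an even integer, so the leading coefficient is nonzero. ∎

### 3.2 Failure of the Equivalence

**Theorem 1.** *Each of $\mathcal S,\mathcal S_+,\mathcal S_-$ has an open set of initial states whose solutions grow like $e^t$. In particular, $\sigma\ge1$. Nevertheless:*

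(i) *for every scheme, $\mathcal S$ satisfies $\lim_{h\to0}\sigma_h=-1$;*

(ii) *for every positive scheme, one of $\mathcal S_+,\mathcal S_-$ satisfies $\lim_{h\to0}\sigma_h=-1$.*

*Proof.* We have $d(z,w)=0$ whenever $\sqrt2\|z\|\le w\le2\|z\|$. For $\mathcal S$, start with $\sqrt2\|z\|<y_3<2\|z\|$ and $v<0$. The solution is then $y(t)=e^{(I+J)t}y(0)$, $v(t)=e^{-t}v(0)$. For $\mathcal S_\pm$, start with $\sqrt2\|z\|<\pm v<2\|z\|$. The solution is then $e^{\tilde At}x(0)$. This proves the first claim.

Now fix a scheme and $K\ge4$, and let $h$ be small in terms of both. In (ii), take the system whose sign is that of $\gamma_h-1$. The main step is to bound, uniformly over nonzero trajectories of $\Phi_h$, the number of visits to
$$
\mathcal M=\{|v|\le K\|y\|\}.
$$
The bound may depend on $h$.

*A monotone quantity.* For $y\ne0$ put $u=v/\|y\|$ and
$$
\chi=y^T\operatorname{sat}\big(y;(v-4\|y\|_1)_+\big)/\|y\|^2\in[0,1].
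$$
Then $\chi=0$ if $v\le4\|y\|_1$, and $\chi=1$ if $v\ge5\|y\|_1$. Along (8) we therefore have
$$
\dot u=\frac{p+4\big(\chi v-(v-5\|y\|_1)_+\big)}{\|y\|}\ge\frac p{\|y\|}.
$$
Lemma 1(a) and Taylor's formula give a constant $c_1$, independent of $h$, such that
$$
u^+\ge u+hp/\|y\|-c_1h^2\qquad\text{if }|u|\le2K. \tag{9}
$$

Let $\mathcal I=[-1,1]$ for $\mathcal S$, and $\mathcal I=\pm[\tfrac12,3]$ for $\mathcal S_\pm$. If $u\notin\mathcal I$, then $p\ge\|y\|/3$. Hence
$$
u^+\ge u+h/4\qquad\text{if }|u|\le2K\text{ and }u\notin\mathcal I. \tag{10}
$$
The cone $\{v>K\|y\|\}$ is forward invariant. Where $u\le2K$ this follows from (10). From the rest of the cone, a step of relative size $O(h)$ cannot reach the boundary.

If $|u|\le3$, all stages satisfy $v\le4\|y\|_1$. The last term in each line of (8) then vanishes at every stage, and so
$$
y^+=R(h(I+J))\,y,\qquad \|z^+\|=|R((1+\mathrm i)h)|\,\|z\|. \tag{11}
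$$

*Visits for $\mathcal S_\pm$.* If $u\in\mathcal I$, solving the stage equations for $v$ gives
$$
v^+=R(h)v+h\sum_j\beta_j(h)\,p(X_j)\ge R(h)v.
$$
By (11) and the choice of sign, $u^+\ge\gamma_hu\ge u+|\gamma_h-1|/2$. Together with (10), this shows that $u$ increases by a fixed amount at every step taken from $\mathcal M$. A trajectory in $\mathcal M$ thus reaches the invariant cone in a bounded number of steps.

*Visits for $\mathcal S$.* By (10), a trajectory crosses each of the ranges $-K\le u<-3$ and $3<u\le K$ upward in a bounded number of steps. By (9) and (10), it cannot leave $|u|\le3$ downward. Its visits to $|u|\le3$ are therefore consecutive.

During these visits, (11) shows that either $z=0$ throughout, or $y_3/\|z\|$ is multiplied by $\gamma_h$ at each step. So at most $1+\log6/|\log\gamma_h|$ of the visits satisfy
$$
\|z\|/2<y_3<3\|z\|.
$$
At each of those, $u$ decreases by at most $c_1h^2$. At every other visit, compactness gives $d(z,y_3)\ge c_2\|y\|$ with an absolute constant $c_2>0$, and (9) shows that $u$ increases by at least $c_2h/2$. Hence the number of visits is bounded.

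*The growth rate.* In all three systems $f(0,v)=(0,-v)$. Outside $\mathcal M$ we therefore have $\|f(x)+x\|\le c_3\|x\|/K$, with $c_3$ independent of $K$ and $h$. Consequently,
$$
\|\Phi_h(x)-(1-h)x\|\le h\,(c_3/K+Lh)\,\|x\|\qquad(x\notin\mathcal M).
$$
This estimate applies at all but a bounded number of steps of every nonzero trajectory. Lemma 1(b) covers the remaining steps. Thus every limit point of $\sigma_h$ as $h\to0$ lies within $c_3/K$ of $-1$. Since $K$ is arbitrary, (i) and (ii) follow. ∎

### 3.3 Planar Systems

For positive unsplit schemes, such as implicit Euler, the dimension in Theorem 1(ii) cannot be lowered.

**Proposition 1.** *If $n\le2$ and the scheme is unsplit, then $\lim_{h\to0}\sigma_h=\sigma$.*

*Proof.* By (7), only the lower bound is needed. The flow induces a flow on the unit sphere. The quantity $\log\|\varphi_t(e)\|$ is the integral of $\rho(e)=e^Tf(e)$ along the induced orbit. Take orbits that attain $\|\varphi_t\|$, and pass to a weak limit of their time averages as $t\to\infty$. This gives an invariant probability measure under which $\rho$ has mean $\sigma$.

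Suppose that the induced flow has a rest point. Since $n\le2$, all its recurrent points are then rest points, and the measure is concentrated on them. Hence $f(e)=se$ for some unit vector $e$ and some $s\ge\sigma$. For small $h$ the stages starting from $e$ are positive multiples of $e$, and $\Phi_h(e)=R(hs)e$. Thus $\sigma_h\ge h^{-1}\log R(hs)\to s$.

Otherwise the unit circle is a single orbit, with some period $T$, and $\varphi_T(x)=e^{\sigma T}x$. For $k=\lceil T/h\rceil$, Lemma 1(c) gives $\|\Phi_h^k(x)\|\ge(e^{\sigma T}-o(1))\|x\|$ uniformly in $x$. Iterating this inequality proves the claim. ∎

## 4 Transient Growth under a Piecewise Quadratic Lyapunov Function

In this section $n\ge2$, the map $\Phi:\mathbb R^n\to\mathbb R^n$ is homogeneous and $\Lambda$-Lipschitz, and $V$ is a piecewise quadratic function of size $N$ with $V\circ\Phi\le V$. After enlarging $\Lambda$, we may assume that $\Lambda\ge2$ and that $\Lambda$ is also a Lipschitz constant for $\|\cdot\|_\infty$.

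The letter $\kappa$ denotes $N^c$ for some $c>0$ depending only on $n$ and $\Lambda$. Its value may change from one occurrence to the next. The symbols $\kappa_1,\kappa_2,\dots$ denote fixed numbers of this form.

The function $V$ may vary arbitrarily fast, so its value at one point says little about nearby points. We work instead with its lower envelope
$$
W(x,\delta)=\min\{V(y):\|y-x\|_\infty\le\delta\},\qquad\delta\ge0.
$$
This function is nonincreasing in $\delta$, is positive for $\delta<\|x\|/\sqrt n$, and satisfies $W(\tau x,\tau\delta)=\tau^2W(x,\delta)$. Applying $\Phi^k$ to a minimizer gives
$$
W(x',\delta')\le W(x,\delta)\qquad\text{if }\ \delta'\ge\Lambda^k\delta+\|x'-\Phi^k(x)\|. \tag{12}
$$
We will show that large growth can occur only near finitely many hyperplanes, and then argue by induction on the dimension.

### 4.1 The Lower Envelope

The first lemma is the active-set description familiar from parametric quadratic programming [3], here without convexity.

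**Lemma 3.** *There are $P\le\kappa$ polyhedral cones $\mathcal C_j\subseteq\mathbb R^n\times\mathbb R$, each given by at most $\kappa$ inequalities, and quadratic forms $Q_j$ with $Q_j\ge0$ on $\mathcal C_j$, such that*
$$
W(x,\delta)=\min\{Q_j(x,\delta):(x,\delta)\in\mathcal C_j\}\qquad(\delta\ge0).
$$

*Proof.* Fix $i$. Write the polytope $\{y\in\mathcal K_i:\|y-x\|_\infty\le\delta\}$ as $Gy\le H(x,\delta)$, with $H$ linear and at most $N+2n$ rows.

Let $I$ be a set of linearly independent rows of $G$ such that $q_i$ is positive definite on $\ker G_I$. Then $q_i$ has a unique minimizer $Y(x,\delta)$ on $\{G_Iy=H_I(x,\delta)\}$, and $Y$ is linear. Associate with $(i,I)$ the cone $\mathcal C=\{GY\le H\}$ and the form $Q=q_i\circ Y$. On $\mathcal C$ the point $Y$ is feasible, so $Q\ge W\ge0$ there. There are at most $N(N+2n+1)^n$ pairs $(i,I)$.

Given $(x,\delta)$, choose $i$ such that the minimum of $q_i$ on its polytope equals $W(x,\delta)$. Among the minimizers choose $y$ with the most active rows, and let $I$ be a basis of those rows. Then $y$ is a local minimizer on $y+\ker G_I$. So $\nabla q_i(y)$ is orthogonal to $\ker G_I$, and $q_i\ge0$ on that kernel.

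If $q_i(e)=0$ for some nonzero $e\in\ker G_I$, then $q_i$ is constant on the line $y+\mathbb Re$. Moving along this line to the boundary of the polytope activates another row, which contradicts the choice of $y$. Hence $q_i$ is positive definite on $\ker G_I$, and $y=Y(x,\delta)$. ∎

The next lemma shows that an almost periodic ray is almost nonexpanding. Put $P_1=2(P+1)^2$.

**Lemma 4.** *Let $\|e\|=1$ and $\mu>0$, let $p\ge1$ be an integer, and let $0<\tau\le1/(32n\Lambda^p)$. If $\|\Phi^p(e)-\mu e\|\le\tau^{P_1}$, then $\log\mu\le16\Lambda^p\tau$.*

*Proof.* Each $\mathcal C_j$ meets the line $\{e\}\times\mathbb R$ in an interval, and two distinct quadratic polynomials agree at no more than two points. By Lemma 3, $W(e,\cdot)$ therefore has fewer than $(P+1)^2$ breakpoints, between which it is a polynomial of degree at most two.

One of the disjoint intervals $[\tau^{2l},\tau^{2l-1}]$, $1\le l\le(P+1)^2$, contains no breakpoint. Write it as $[\delta,\delta/\tau]$. Then $\delta\ge\tau^{P_1}$ and $W(e,\delta)>0$. The interval has length at least $\delta/(2\tau)$, and on it the polynomial takes values in $[0,W(e,\delta)]$. By Markov's inequality for polynomials, its derivative there has modulus at most $8\tau W(e,\delta)/\delta$. Hence
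$$
W(e,2\Lambda^p\delta)\ge(1-16\Lambda^p\tau)\,W(e,\delta).
$$

We may assume $\mu\ge1$. Then (12) gives
$$
\mu^2W(e,2\Lambda^p\delta)=W(\mu e,2\mu\Lambda^p\delta)\le W(e,\delta).
$$
Thus $\mu^2(1-16\Lambda^p\tau)\le1$. The claim follows because $16\Lambda^p\tau\le\frac12$. ∎

We next compare values of $W$ at different points and scales within a subspace.

**Lemma 5.** *Let $E\subseteq\mathbb R^n$ be a subspace of dimension $d\ge2$. There are a family $\mathcal H(E)$ of at most $\kappa$ subspaces of $E$ of dimension $d-1$, and nondecreasing functions $\nu_1,\dots,\nu_P$ on $(0,\infty)$, with the following property. Let $0<\varepsilon\le1$ and $\delta>0$, and let $e\in E$ be a unit vector at distance at least $\varepsilon$ from every member of $\mathcal H(E)$. Then, for some $j$,*
$$
W(e,2\delta)\le\kappa\,\nu_j(\delta)\qquad\text{and}\qquad\nu_j(\delta)\le\kappa\,\varepsilon^{-2}\,W(e,\delta).
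$$

*Proof.* Use orthonormal coordinates $y$ on $E$, and restrict the $\mathcal C_j$ and $Q_j$ to $(y,t)\in E\times\mathbb R$. List all linear forms $a^Ty+bt$ that define an inequality of some $\mathcal C_j$ or are a first partial derivative of some $Q_j$. The list has length $S\le\kappa$. Let $\mathcal H(E)$ consist of the subspaces $a^\perp\subset E$ for the listed forms with $a\ne0$.

In the variables $\xi=(y,t/\delta)$, write $Q_j=\xi^TM_j(\delta)\xi$ with $M_j(\delta)$ symmetric. Let $\nu_j(\delta)$ be the largest norm of a row of $M_j(\delta)$. Each entry of this matrix is a constant times $1$, $\delta$ or $\delta^2$, so $\nu_j$ is nondecreasing.

Choose $s\in[1,2]$ at distance at least $1/(4S)$ from the root of each nonconstant function $s\mapsto a^Te+b\delta s$ arising from the list. For every listed form,
$$
|b|\delta\le4S\,|a^Te+b\delta s|,\qquad \varepsilon\|a\|\le|a^Te|\le(1+8S)\,|a^Te+b\delta s|.
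$$
Put $\xi_0=(e,s)$ and $\rho=\varepsilon/(13S)$. Every listed form $\ell$, viewed as a function of $\xi$, then satisfies
$$
|\ell(\xi_0)|\ge\rho\|\ell\|. \tag{13}
$$

Choose $j$ attaining the minimum in Lemma 3 at $(e,\delta s)$. Then
$$
W(e,2\delta)\le Q_j(\xi_0)\le W(e,\delta).
$$
The first claim follows from $Q_j(\xi_0)\le5\sqrt{n+1}\,\nu_j(\delta)$.

By (13), the ball of radius $\rho$ about $\xi_0$ lies in $\mathcal C_j$, so $Q_j\ge0$ on that ball. Each row of $M_j(\delta)$ is a multiple of a listed form. A row $i$ of largest norm therefore satisfies $|[M_j(\delta)\xi_0]_i|\ge\rho\nu_j(\delta)$. Moving a distance $\rho$ from $\xi_0$ along the $i$-th axis, in the direction in which $Q_j$ decreases, gives
$$
0\le Q_j(\xi_0)-2\rho^2\nu_j(\delta)+\rho^2\nu_j(\delta).
$$
Thus $\rho^2\nu_j(\delta)\le W(e,\delta)$, which is the second claim. ∎

### 4.2 Trajectories near Subspaces

Define $\mathcal E_n=\{\mathbb R^n\}$ and $\mathcal E_{d-1}=\bigcup_{E\in\mathcal E_d}\mathcal H(E)$ for $d=n,\dots,2$. Each $\mathcal E_d$ consists of at most $\kappa$ subspaces of dimension $d$.

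A *segment* of length $l$ is a sequence of nonzero vectors $x_0,\dots,x_l$ with $x_{t+1}=\Phi(x_t)$. Its *gain* is $\log(\|x_l\|/\|x_0\|)$. It is *$\eta$-close* to $\mathcal E_d$ if for each $t$ there are $E_t\in\mathcal E_d$ and a unit vector $e_t\in E_t$ with
$$
\big\|x_t/\|x_t\|-e_t\big\|\le\eta.
$$

**Lemma 6.** *There is $\kappa_1$ such that, for every $k\ge2$, a segment of length at most $k$ that is $k^{-\kappa_1}$-close to $\mathcal E_1$ has gain at most $\kappa_1$.*

*Proof.* Put $\eta=k^{-\kappa_1}$. The lines in $\mathcal E_1$ contain $S\le\kappa$ unit vectors in total, and $e_0,e_1,\dots$ is a walk on this set. Give its $t$-th step the weight $\mu_t=\|x_{t+1}\|/\|x_t\|\le\Lambda$. Then
$$
\|\Phi(e_t)-\mu_te_{t+1}\|\le2\Lambda\eta.
$$

Erasing loops partitions the steps into cycles of length at most $S$ and one path of length less than $S$. Consider a cycle of length $p$ based at $e$, and let $\mu$ be the product of its weights. Induction along the cycle gives $\|\Phi^p(e)-\mu e\|\le2p\Lambda^p\eta$.

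Put $\tau=1/(32n\Lambda^Sk)$. Since $k\ge2$, we can choose $\kappa_1$, independently of $k$, so that $2S\Lambda^S\eta\le\tau^{P_1}$. Lemma 4 then gives $\log\mu\le1/k$ for every cycle. There are at most $k$ cycles, so the gain is at most $1+S\log\Lambda$. Enlarging $\kappa_1$ if necessary completes the proof. ∎

**Lemma 7.** *Let $d\ge2$, $0<\varepsilon\le1$ and $\eta\le\min\{\varepsilon,(4\Lambda)^{-k}/n\}$. Consider a segment of length at most $k$ that is $\eta$-close to $\mathcal E_d$. It contains at most $\kappa$ disjoint subsegments, each $3\varepsilon$-close to $\mathcal E_{d-1}$, such that its gain exceeds the sum of their gains by at most $\kappa\log(2/\varepsilon)$.*

*Proof.* Put $\delta_t=(4\Lambda)^{t-k}/n$, so that $\eta\le\delta_t\le1/n$. Call $t$ *regular* if $e_t$ has distance at least $\varepsilon$ from every member of $\mathcal H(E_t)$. Label a regular time by $(E_t,j)$, where $j$ is given by Lemma 5 for $e_t$ and $\delta_t$. There are at most $\kappa$ labels. A run of consecutive irregular times is $3\varepsilon$-close to $\mathcal E_{d-1}$.

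Suppose that $t<t'$ have the same label and that $\mu=\|x_{t'}\|/\|x_t\|\ge1$. With $p=t'-t$,
$$
2\Lambda^p\delta_t+\|\mu e_{t'}-\Phi^p(e_t)\|\le2\Lambda^p\delta_t+(\mu+\Lambda^p)\eta\le4\mu\Lambda^p\delta_t\le\mu\delta_{t'}.
$$
So (12), Lemma 5 and the monotonicity of $\nu_j$ give
$$
\mu^2W(e_{t'},\delta_{t'})\le W(e_t,2\delta_t)\le\kappa\nu_j(\delta_t)\le\kappa\nu_j(\delta_{t'})\le\kappa\varepsilon^{-2}W(e_{t'},\delta_{t'}).
$$
Since $W(e_{t'},\delta_{t'})>0$, the gain between any two times with the same label is at most $\log(\kappa/\varepsilon)$.

Now traverse the segment from its start. At a regular time, jump to the last time with the same label. At an irregular time, move to the end of the current run of irregular times and record the subsegment traversed. In either case take one more step, unless the segment has ended, and repeat.

Each label is used in at most one jump, and each recorded subsegment is followed by a jump or by the end. So there are at most $\kappa$ jumps, recorded subsegments and single steps. A jump gains at most $\log(\kappa/\varepsilon)$, and a single step gains at most $\log\Lambda$. Summing these gains proves the lemma. ∎

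### 4.3 The Transient Bound

For $d\ge2$ and $k\ge2$, put
$$
G_d(k)=k\,(\log k/k)^{1/(d-1)}.
$$
Then $G_2(k)=\log k\le G_d(k)\le k$. Lemmas 6 and 7 yield the main estimate.

**Theorem 2.** *Let $n\ge2$, and let $\Phi:\mathbb R^n\to\mathbb R^n$ be homogeneous and $\Lambda$-Lipschitz. Suppose that $V\circ\Phi\le V$ for a piecewise quadratic function $V$ of size $N$. Then*
$$
\log\|\Phi^k\|\le N^c\,G_n(k)\qquad\text{for all }k\ge2,
$$
*where $c$ depends only on $n$ and $\Lambda$.*

*Proof.* We prove the following statement for $d=2,\dots,n$.

> There is $\kappa_d$ such that, for every $k\ge2$, a segment of length at most $k$ that is $e^{-\kappa_dk}$-close to $\mathcal E_d$ has gain at most $\kappa_dG_d(k)$.

Every segment is $0$-close to $\mathcal E_n$, so the case $d=n$ is the theorem.

For $d=2$, apply Lemma 7 with $\varepsilon=k^{-\kappa_1}/3$. Its hypothesis on $\eta$ holds for all $k\ge2$ if $\kappa_2$ is large enough. By Lemma 6 each subsegment has gain at most $\kappa_1$. The total gain is therefore at most $\kappa\log k$.

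For $d\ge3$, put $s=\max\{2,\lceil G_d(k)\rceil\}$. Then $s\le k$ and $G_d(k)\le s\le3G_d(k)$. Apply Lemma 7 with $\varepsilon=e^{-\kappa_{d-1}s}/3$, which is again permitted if $\kappa_d$ is large enough. Cut the resulting subsegments into at most $k/s+\kappa$ pieces of length at most $s$. The induction hypothesis applies to each piece, so the total gain is at most
$$
\kappa s+(k/s+\kappa)\,\kappa_{d-1}G_{d-1}(s)\le\kappa\Big(s+k\,(\log k/s)^{1/(d-2)}\Big).
$$
Since $s\ge G_d(k)$, we have $\log k/s\le(\log k/k)^{(d-2)/(d-1)}$. The right side is thus at most $\kappa G_d(k)$, which completes the induction. ∎

For a fixed map, $\|\Phi^k\|$ is bounded. The content of Theorem 2 is its uniformity over all maps and Lyapunov functions with given $n$, $\Lambda$ and $N$. In that sense it is optimal.

**Theorem 3.** *For each $n\ge2$ there are $\Lambda$, $N$ and $c>0$ with the following property. For every sufficiently large $k$, there is a P-matrix DLCS on $\mathbb R^n$ whose step map $\Phi$ is $\Lambda$-Lipschitz, satisfies $V\circ\Phi\le V$ for a continuous piecewise quadratic function $V$ of size $N$, and has*
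$$
\log\|\Phi^k\|\ge c\,G_n(k).
$$

The construction is given in Appendix A.

## 5 LCS Stability and DLCS Certificates

We return to a P-matrix LCS with $n\ge2$ and an arbitrary scheme (5).

### 5.1 From the LCS to the DLCS

This direction uses standard tools. We combine a converse Lyapunov theorem with piecewise linear interpolation, as in [9].

**Proposition 2** (Rosier [14]). *Suppose that the origin is asymptotically stable for a continuous homogeneous vector field $f_0$. Then there is a positive definite function $V_0$, positively homogeneous of degree two and smooth away from the origin, with $\nabla V_0(x)^Tf_0(x)<0$ for $x\ne0$.*

**Lemma 8.** *For every $\alpha>\sigma$ there is one piecewise quadratic function that is a certificate of rate $\alpha$ for $\Phi_h$ for all sufficiently small $h$.*

*Proof.* The field $f(x)-\alpha x$ has the exponentially stable flow $e^{-\alpha t}\varphi_t$. Let $U$ be the square root of the function that Proposition 2 provides for this field. By homogeneity and compactness, there is $\gamma>0$ such that
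$$
\nabla U(x)^Tf(x)\le\alpha U(x)-\gamma\|x\|\qquad(x\ne0).
$$

Take a shape-regular triangulation of the boundary of $[-1,1]^n$. Let $U_1$ agree with $U$ at the vertices and be linear on the cone over each simplex. As the mesh is refined, the values and tangential derivatives of $U_1$ converge uniformly on this boundary to those of $U$. The radial derivatives also converge, since they equal the values. For any $\varepsilon>0$ we can therefore make $U_1-U$ an $\varepsilon$-Lipschitz function, with $U_1$ positive definite.

By Lemma 1(a),
$$
U_1(\Phi_h(x))\le(1+\alpha h)U_1(x)-h\big(\gamma-O(\varepsilon+h)\big)\|x\|.
$$
For small $\varepsilon$ and $h$, the right side is at most $e^{\alpha h}U_1(x)$. Take $V=U_1^2$. ∎

### 5.2 From the DLCS to the LCS

Theorem 2 supplies the control on overshoot that is needed to pass to the limit $h\to0$.

**Theorem 4.** *Consider a P-matrix LCS with $n\ge2$ and any scheme (5). Let $L$ be as in Lemma 1.*

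(i) *There are $c,h_0>0$, depending only on $n$ and $L$, such that for all $h\le h_0$ and $N\ge2$,*
$$
\sigma\le\sigma_{h,N}+N^c\left(\frac{\log\log(1/h)}{\log(1/h)}\right)^{1/(n-1)}.
$$

(ii) *For each $N$, the limit $\sigma_{0,N}=\lim_{h\to0}\sigma_{h,N}$ exists and is at least $\sigma$. Moreover, $\sigma\le\sigma_{h,N}+O(h^r)$ for some $r>0$, where $r$ and the implied constant may depend on the LCS, the scheme and $N$.*

(iii) $\displaystyle\lim_{N\to\infty}\sigma_{0,N}=\sigma$.

*Proof.* Let $V$ be a certificate of size $N$ and rate $\alpha$. Necessarily $\alpha\ge-L$. Put $p=\lceil1/h\rceil$, $T=ph\in[1,2]$ and $\Psi=e^{-\alpha T}\Phi_h^p$. Then $\Psi$ is $e^{4L}$-Lipschitz and $V\circ\Psi\le V$. Theorem 2 gives
$$
\|\Phi_h^{pk}\|\le\exp\big(\alpha Tk+N^cG_n(k)\big)\qquad(k\ge2).
$$

Take $k=\lfloor\log(1/(Lh))/(4L)\rfloor$, which is at least $2$ for small $h$. By Lemma 1(c),
$$
\|\varphi_{Tk}-\Phi_h^{pk}\|\le Lhe^{2Lk}\le e^{-2Lk}\le e^{\alpha Tk}.
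$$
Adding the two estimates and using (6), we obtain
$$
\sigma\le\alpha+\frac{\log2+N^cG_n(k)}{k}.
$$
Taking the infimum over $\alpha$ and enlarging $c$ proves (i).

For (ii), note that the graph of $(h,x)\mapsto\Phi_h(x)$ is semialgebraic, and that functions of size $N$ are described by finitely many real parameters. By the Tarski–Seidenberg theorem, the infimum $e^{2h\sigma_{h,N}}$ of the admissible factors in Definition 1 is a semialgebraic function of $h$. (A similar observation is used in [1].) Hence
$$
\frac{e^{2h\sigma_{h,N}}-1}{2h}=\sigma_{h,N}+O(h)
$$
is bounded and semialgebraic. Such a function has a limit as $h\to0^+$ and approaches it at a rate $O(h^r)$ for some $r>0$ [5]. By (i), the limit is at least $\sigma$.

Finally, $\sigma_{0,N}$ is nonincreasing in $N$, so (iii) follows from (ii) and Lemma 8. ∎

**Corollary 1.** *For a P-matrix LCS with $n\ge2$ and any scheme (5), the following are equivalent.*

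(a) *The LCS is exponentially stable.*

(b) *There are $N$ and $\alpha<0$ such that the DLCS has a certificate of size $N$ and rate $\alpha$ for all sufficiently small $h$.*

(c) *There are $N$ and $\alpha<0$ such that the DLCS has a certificate of size $N$ and rate $\alpha$ along some sequence $h\to0$.*

*Furthermore, if the DLCS has a nonincreasing CQLF or EQLF along some sequence $h\to0$, then $\sigma\le0$.*

*Proof.* Lemma 8 shows that (a) implies (b), and (b) clearly implies (c). Under (c), Theorem 4(i) gives $\sigma\le\alpha<0$. The last claim is the same argument with $\alpha=0$, since these functions have size at most $\max\{2,2^{sn_c}\}$. ∎

In (c), both the cones and the quadratic forms may depend on $h$ in any way. Neither uniformity condition can be dropped. The oscillator of §1 shows that the rate must stay away from zero. The system $\mathcal S$ shows that exponential stability of the DLCS at a fixed rate does not suffice, and its Lyapunov functions must in fact grow polynomially in $1/h$.

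**Corollary 2.** *For the system $\mathcal S$ and any scheme, there is $r>0$ such that, for all small $h$, a piecewise quadratic function $V$ of size $N$ with $V\circ\Phi_h\le V$ must have $N\ge h^{-r}$.*

*Proof.* Start from $v=0$ and $y_3=1.7\|z\|>0$. As long as $y_3/\|z\|\in[1.5,1.9]$, the stages for $\dot x=\tilde Ax$ lie in the set where $g=0$, so they solve (5). By Lemma 2 this remains true for at least $c_4h^{-2}$ steps, with $c_4>0$ independent of $h$. Each of these steps multiplies the norm by at least $e^{h/2}$.

Hence $\Psi=\Phi_h^{\lceil1/h\rceil}$ satisfies $\log\|\Psi^k\|\ge k/2$ for $k=\lfloor c_4/(2h)\rfloor$. Theorem 2 with $n=4$ gives $N^c\ge\frac12(k/\log k)^{1/3}$. ∎

## 6 Conclusions & Future Work

Exponential stability of the time-stepping model at all small steps does not imply stability of a P-matrix LCS, and no Runge–Kutta scheme avoids this failure. Piecewise quadratic certificates of bounded size and fixed negative rate do imply it, however badly they are conditioned. The reason is a sharp bound on the transients that such certificates allow. Several questions remain.

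- The examples in §3 use an exact resonance. We do not know whether $\sigma_h\to\sigma$ for almost all data of a given size.
- The explicit error term in Theorem 4(i) decays slowly. Its optimal order for Runge–Kutta schemes is not determined here.
- Lemma 3 uses both the degree two and the polyhedral pieces. We do not know whether Corollary 1 extends to piecewise polynomial certificates of bounded degree.
- The Lipschitz property is used throughout §4, so the proofs do not cover systems with nonunique complementarity solutions.

## Appendix A Proof of Theorem 3

Let $m=n-1$, and let $B\ge16$ be a power of two. The state is $(r,w_1,\dots,w_m)$. We give all formulas for $r\ge0$ and extend them by replacing $r$ with $|r|$. The system acts as a counter. A positive $w_1$ makes $r$ grow, and a positive $w_{j+1}$ recharges $w_j$ after a delay.

### A.1 The System

Define
$$
\operatorname{cut}(w,\varepsilon)=\big(\min\{w,\,2w-2\varepsilon r\}\big)_+\in[0,w_+].
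$$
This equals $w$ if $w\ge2\varepsilon r$, and it vanishes if $w\le\varepsilon r$.

First consider the recursion
$$
w^+=\operatorname{cut}(w,1/B),\qquad r^+=r+w^+, \tag{14}
$$
started at $r=w=1$. After $B/2$ steps we have $w=1$ and $2-Bw/r=4/(B+2)$. The quantity $2-Bw/r$ then at least doubles at each step that keeps $w$ positive. Once it reaches $1$, the next step gives $w=0$. So $w$ vanishes in fewer than $B$ steps, and the last of these steps leaves $r$ unchanged.

Let $\Gamma\in[B/2,B]$ be the final value of $r$. All values in the recursion are integer multiples of $B^{-B}$. Hence $w\ge B^{-B-1}r$ whenever $w>0$.

Set
$$
\varepsilon_1=1/B,\qquad \varepsilon_j=\Gamma^{-B^{j-1}}\ \ (j\ge2),\qquad \eta_j=B^{-2B^j}.
$$
Then $\eta_j\le\varepsilon_{j+1}\le\varepsilon_j$ and $\eta_j\le B^{-B-1}$. For $1\le j\le m$ put
$$
a_j=\operatorname{cut}(w_j,\varepsilon_j),\qquad t_j=\operatorname{cut}(-w_j,\eta_j/2),\qquad b_j=\Big(\min\{a_{j+1},\eta_jr\}-\sum_{i\le j}|w_i|\Big)_+,
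$$
with $a_{m+1}=0$. Define $\Phi$ by
$$
\begin{aligned}
r^+&=r+\Big(a_1-2\sum_jt_j\Big)_+,\\
w_j^+&=a_j+\min\big\{r,\ \max\{4t_j-3r,\ -b_j-(2t_j-a_1)_+\}\big\}.
\end{aligned}
$$
By §2.1, this is the step map of a P-matrix DLCS. All coefficients are bounded by $4$, so its Lipschitz constant is bounded in terms of $n$ alone.

### A.2 The Lyapunov Function

Let $K_1=B+1$ and $K_{j+1}=K_j/\varepsilon_{j+1}$. Put
$$
\omega_j=\max\big\{|w_j|,\ \min\{r,-2w_j/\eta_j\}\big\},\qquad U=\max\{r,K_1\omega_1,\dots,K_m\omega_m\}.
$$
Then $V=U^2$ is a continuous piecewise quadratic function whose size depends only on $n$. To show that $U^+\le U$, we use two observations.

- If $t_j>0$, then $a_j=0$ and $\omega_j\ge r$. Hence $K_jr\le U$.
- If $b_j>0$, then $w_{j+1}>\varepsilon_{j+1}r$, so again $K_jr\le U$. Also $|w_1|<\eta_jr\le\varepsilon_1r$, so $a_1=0$.

If $r^+>r$, then $a_1>0$. Hence $r<Bw_1$ and $r^+\le K_1w_1$. In all cases, therefore, $r^+\le U$.

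Suppose that $w_j^+\ge0$, so that $\omega_j^+=w_j^+$. If $t_j=0$, then $w_j^+\le a_j\le\omega_j$. If $t_j>0$, then $w_j^+\le r$. In both cases $K_j\omega_j^+\le U$.

Suppose that $w_j^+<0$. Then $b_j>0$ or $2t_j>a_1$. In both cases $r^+=r$ and $K_jr\le U$. Moreover,
$$
|w_j^+|\le\min\{3r-4t_j,\ b_j+2t_j\}\le r.
$$
Indeed, the first term is at most $r$ when $t_j\ge r/2$. When $t_j<r/2$ the second term is at most $r$, because $b_j\le(\eta_jr-t_j)_+$. Thus $\omega_j^+\le r$ and $K_j\omega_j^+\le U$. This proves $V\circ\Phi\le V$.

### A.3 A Trajectory with Large Gain

The trajectory from $(1,\dots,1)$ consists of two kinds of phases.

*Growth.* Suppose that $w_1=r$ and that all $w_j\ge0$. Inductively, all $t_j$ and $b_j$ vanish until $w_1$ does, because (14) keeps $w_1\ge B^{-B-1}r\ge\eta_jr$. So $(r,w_1)$ follows (14), and $w_j^+=a_j$. In fewer than $B$ steps, $r$ is multiplied by $\Gamma$ and $w_1$ becomes zero.

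Let $j\ge2$, and suppose that $w_j=\Gamma^{-i}r$ at the start of the phase, where $0\le i<B^{j-1}$ is an integer. If $i+1<B^{j-1}$, then $w_j\ge2\varepsilon_jr$ throughout the phase, and $w_j$ is unchanged. If $i+1=B^{j-1}$, then $w_j\le\varepsilon_jr$ before the last step, since $r$ already has its final value at that time. In this case $w_j$ ends the phase at zero.

*Recharge.* Suppose that $j<m$, that $w_1=\dots=w_j=0$, and that $w_i\ge2\varepsilon_ir$ for all $i>j$. Until $w_j$ becomes positive, we have $a_1=0$ and $b_i=0$ for all $i\ne j$. So only $w_j$ changes. Since $\eta_j$ is a power of $\frac12$, its successive values are
$$
0,\ -\eta_jr,\ -2\eta_jr,\ \dots,\ -r/2,\ -r,\ r .
$$
This takes $2+2B^j\log_2B\le3B^j\log_2B$ steps.

By induction, after the $i$-th growth phase the vanishing coordinates $w_j$ are exactly those with $B^{j-1}\mid i$. If $i<B^{m-1}$, they are recharged in decreasing order of $j$, and the next growth phase begins. After $B^{m-1}$ growth phases the trajectory reaches the fixed point $(\Gamma^{B^{m-1}},0,\dots,0)$.

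For $j<m$, the coordinate $w_j$ is recharged fewer than $B^{m-j}$ times. The total number of steps is therefore at most $3mB^m\log_2B$.

Given a large $k$, let $B$ be the largest power of two with $3mB^m\log_2B\le k$. Up to factors depending only on $n$, we have $B^m\log B\asymp k$ and $B\asymp(k/\log k)^{1/m}$. Hence
$$
\log\|\Phi^k\|\ge B^{m-1}\log(B/2)-\tfrac12\log n\ge c\,k\,(\log k/k)^{1/m}=c\,G_n(k),
$$
with $c>0$ depending only on $n$. ∎
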